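# A Sharp Sketch-Size Threshold for Global Convergence of Sketched Gradient Descent on Structured GLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

The sketched projected gradient descent (S-PGD) of Gu and Banerjee fits a norm-constrained generalized linear model using one fixed $m\times n$ sketch of the residuals. We ask how small $m$ can be if the method is to converge from every starting point. Let $\kappa$ be the condition number of the loss and $w$ the Gaussian width of the error cone. For well-conditioned designs, a Gaussian sketch with $(1+\delta)\kappa^2w^2+O_\delta(\kappa^2+\kappa\log\log(1/\epsilon))$ rows gives geometric convergence to relative accuracy $\epsilon$, up to the statistical error. In the worst case, no data-oblivious sketch improves the leading term, even in its constant.

For $s$-sparse parameters in $\mathbb R^p$ and nearly orthogonal designs, the threshold is $2\kappa^2s\log(p/s)$, provided $p/s\to\infty$ and $\log\kappa=o(\log(p/s))$. Below it, and for large $n$, every oblivious sketch has a noiseless instance with a spurious fixed point. For rank-$s$ matrices of size $d\times d$, the threshold is $4\kappa^2sd$ when $\kappa\to\infty$ and $\kappa^2s=o(d)$. For Gaussian sketches and $\kappa\ge16$, the iterated logarithm is also necessary.

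## 1 Introduction

We consider a generalized linear model (GLM) with data points $x_i\in\mathbb R^p$, responses $y_i$, and a structured parameter $\theta^*\neq0$. The parameter is estimated by

$$\min_{\theta\in\mathcal K}\ \mathcal L_n(\theta)=\frac1n\sum_{i=1}^n l(x_i^T\theta;y_i),\qquad \mathcal K=\{\theta:R(\theta)\le R(\theta^*)\},\tag{1}$$

where $R$ is a norm. The curvature of $l$ lies in $[\alpha,\beta]$, and we write $\kappa=\beta/\alpha$.

[Gu and Banerjee, 2019] proposed to draw one sketch with $m$ rows and use it in every gradient evaluation. Their main point is that $m$ may be smaller than $p$. For least squares, about $w^2$ rows are enough, where $w$ is the Gaussian width of the error cone. For other losses, they prove convergence under assumptions on the sketch and suggest that $m$ should be proportional to $\kappa$. They do not determine a value of $m$ for which those assumptions hold.

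This paper makes two contributions. First, we prove convergence for every norm, with a Gaussian sketch whose size has leading term

$$m=\kappa^2w^2.$$

The assumptions of the earlier analysis can require $m=\Omega(n)$.

Second, we show that this term is optimal in the worst case, including its constant. The lower bound applies to every oblivious sketch, and it is attained for the $\ell_1$ constraint and for the logistic link. With another norm, it extends to sketches that depend on the design. Hence the suggested linear dependence on $\kappa$ fails in the regime $m<p$. For a suitable link, S-PGD started at zero with standard step sizes never leaves a small ball around zero.

Section 2 gives background and related work. Sections 3 and 4 state the upper and lower bounds. Section 5 compares them with the earlier analysis, and Section 6 concludes. The proofs are in the appendices.

**Notations:** $X$ has rows $x_i^T$, and $\bar X=X/\sqrt n$. The vector $d_n(\theta)$ has entries $l'(x_i^T\theta;y_i)$. A problem is *noiseless* if $d_n(\theta^*)=0$. The error cone $\mathcal C$ is the closed cone generated by $\mathcal K-\theta^*$. We write $\|\cdot\|$ for the Euclidean or operator norm, $P_A$ for projection onto $A$, and $\mathrm{cond}(X)$ for the ratio of the extreme singular values. The symbols $c,C,C_1$ denote positive absolute constants.

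## 2 Background and Related Work

### 2.1 Sketched Projected Gradient Descent (S-PGD)

Given $S\in\mathbb R^{m\times n}$, the iteration is

$$\theta_{t+1}=P_{\mathcal K}(\theta_t-\eta F(\theta_t)),\qquad F(\theta)=\tfrac1nX^TS^TS\,d_n(\theta).\tag{2}$$

We put $\hat L=\|S\bar X\|^2$. Outside least squares, $F$ is generally not a gradient. The fixed points of (2) do not depend on $\eta>0$, and we call those other than $\theta^*$ *spurious* in a noiseless problem. One such point rules out global convergence for every step-size rule.

A *Gaussian sketch* has independent $\mathcal N(0,1/m)$ entries. An *oblivious sketch* is any random matrix whose law does not depend on the data.

### 2.2 Gaussian Width

The width of a bounded set $T$ is $w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$, with $g$ standard Gaussian. Let $G$ be a standard Gaussian matrix with $m$ rows, and let $b\ge\sup_T\|x\|$. We use the following facts [Gordon, 1985; Gordon, 1988; Vershynin, 2018].

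**(G1)** If $f$ is $\lambda$-Lipschitz, then $w(f(T))\le\lambda w(T)$. If $T$ consists of unit vectors, then $w([0,1]\cdot T)\le w(T)+1$, because the supremum over $T$ has nonnegative mean and variance at most one.

**(G2)** For $t\ge0$, each of the following holds with probability at least $1-e^{-t^2/2}$:

$$\sup_{T}\|Gx\|\le w(T)+b(\sqrt m+t),$$
$$\inf_{T}\|Gx\|\ge\sqrt m-1-w(T)-t\quad\text{if $T$ consists of unit vectors},$$
$$\min_{\|v\|=1}\sup_{T}\langle v,Gx\rangle\ge w(T)-b(\sqrt m+t).$$

**(G3)** If $0\in T$, then $\mathbb E\sup_T\big|\|Gx\|-\sqrt m\|x\|\big|\le Cw(T)$.

**(G4)** If $\mathbb P(G\in\mathcal G)\ge1/2$, then $G$ is within Frobenius distance $t$ of $\mathcal G$ with probability at least $1-e^{-t^2/2}$.

### 2.3 Related Work

For least squares, the transition at $w^2$ Gaussian measurements is classical [Gordon, 1988; Chandrasekaran *et al.*, 2012; Amelunxen *et al.*, 2014]. [Pilanci and Wainwright, 2015] developed width-based sketching guarantees. [Oymak *et al.*, 2018] and [Tang *et al.*, 2017] analyzed projected gradient methods. These results correspond to $\kappa=1$.

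Beyond least squares, [Gajjar and Musco, 2021] embed entrywise nonlinear images of subspaces. [Balabanov and Nouy, 2019] give sufficient conditions, depending on the operator, for sketched linear Galerkin equations. [Munteanu *et al.*, 2021] sketch the logistic objective itself, which leads to a different estimator.

On the side of optimality, [Nelson and Nguyen, 2014] bound the size of oblivious subspace embeddings. [Epperly and Webber, 2026] identify a minimax embedding for sketched least squares. Embedding lower bounds do not settle our question, since S-PGD need not preserve norms to accuracy $1/\kappa$. We know of no earlier lower bound in $\kappa$ for (2).

Our upper bound uses the usual midpoint proof of cocoercivity (see [Nesterov, 2004] for the inequality), applied after sketching. Our lower bound uses the fact that a Gaussian image of a convex set contains a ball. For the $\ell_1$ ball, this is the quotient property of [Wojtaszczyk, 2010].

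## 3 Sufficient Sketching Dimension

We keep the earlier conditions on the design and the loss, in slightly weaker form.

**Assumption 1** *(Design) There are $0<\nu\le L$ with $\nu\|h\|^2\le\|\bar Xh\|^2\le L\|h\|^2$ for all $h\in\mathcal C$.*

**Assumption 2** *(Loss) For each $i$, the difference quotients of $l'(\cdot\,;y_i)$ on $\{x_i^T\theta:\theta\in\mathcal K\}$ lie in $[\alpha,\beta]$, where $\alpha>0$.*

For a subspace $V\subseteq\mathbb R^n$, define

$$w_V=w\big(P_{V^\perp}(X\mathcal C\cap\mathbb S^{n-1})\big),\qquad w=w_{\{0\}}.$$

**Theorem 1** *Fix data satisfying Assumptions 1 and 2, and a subspace $V$ of dimension $q$. Let $\gamma\in(0,1/2)$ and $\epsilon\in(0,1)$. Let $S$ be a Gaussian sketch with*

$$(1-2\gamma)\sqrt m\ge\kappa(w_V+4),\tag{3}$$

$$m\ge\frac{C\kappa}{\gamma^4}\left[(q+1)\log\frac\kappa\gamma+\log\log\frac{3\sqrt{L/\nu}}{\epsilon}\right].\tag{4}$$

*With probability at least $1-e^{-c\gamma^4m/\kappa}$, for all $\theta_0\in\mathcal K$, all $0<\eta\le1/(4\beta\hat L)$ and all $t$,*

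$$\|\theta_t-\theta^*\|\le\max\left\{\Big(1-\frac{\eta\gamma^2\alpha\nu}{4}\Big)^t\|\theta_0-\theta^*\|,\ \epsilon\,\mathrm{diam}\,\mathcal K\right\}+\frac{4\xi}{\gamma^2\alpha\nu},\tag{5}$$

*where $\xi=\sup\{\langle-F(\theta^*),h\rangle:h\in\mathcal C,\ \|h\|\le1\}$. If $\xi_0$ is the same supremum for $\nabla\mathcal L_n(\theta^*)$, then*

$$\mathbb E\,\xi\le\xi_0+\sqrt L\,\frac{w+1}{\sqrt m}\,\frac{\|d_n(\theta^*)\|}{\sqrt n}.$$

The term $\xi$ is the statistical error, and it vanishes in noiseless problems. Taking $V=\{0\}$ gives the leading term $\kappa^2w^2$. Taking $V$ to be the column space of $X$ gives $m=O(\kappa^2+\kappa p\log(2\kappa))$ for fixed $\epsilon$ and $L/\nu$. So when $p\ge\kappa$, a nearly linear dependence on $\kappa$ is available, but with more than $p$ rows.

## 4 Necessary Sketching Dimension

### 4.1 Oblivious Sketches

We use noiseless canonical GLMs: $l'(t;y)=\mu(t)-y$ and $y_i=\mu(x_i^T\theta^*)$. We call $\mu$ the link.

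**Assumption 3** *The link is continuous and strictly increasing, $\mu-\mu(0)$ is odd, and $\mu(t)=\mu(0)+\beta t+O(|t|^3)$ as $t\to0$. The parameter satisfies $\|\theta^*\|=1$ and $|\langle\theta^*,\theta\rangle|\le1$ on $\mathcal K$.*

For the $\ell_1$ norm, the condition on $\theta^*$ holds for unit vectors whose nonzero entries have equal magnitude. For the nuclear norm, it holds when the nonzero singular values are equal.

**Theorem 2** *Let Assumption 3 hold. Fix $B>0$, $a\in(0,1]$ and $\gamma\in(0,1/12]$. Define*

$$\kappa_a=\frac{aB\beta}{\mu(B)-\mu((1-a)B)},\qquad \mathcal Z=\{z\in\mathcal K:z\perp\theta^*,\ \|z\|\le\gamma/\kappa_a\},$$

$$m_0=\left\lfloor\frac{\kappa_a^2\,w(\mathcal Z)^2}{(1+4\gamma)^2}\right\rfloor,$$

*and suppose $m_0\ge2\gamma^{-3}$. For all sufficiently large $n$ and every oblivious sketch with $m\le m_0$ rows, there is a design $X$ such that:*

1. *$\mathrm{cond}(X)\le1+\gamma$, $\|x_i\|\le B$, and $|x_i^T\theta|\le B$ on $\mathcal K$;*
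2. *with probability at least $1-4\gamma$, some $\bar\theta\in(1-a)\theta^*+a\mathcal Z$ satisfies $Sd_n(\bar\theta)=0$.*

The point $\bar\theta$ is feasible and lies at distance at least $a$ from $\theta^*$. Its whole sketched residual vanishes. It is therefore also a fixed point of the sketched variance-reduced updates of [Gu and Banerjee, 2019].

To bring $\kappa_1$ close to $\kappa$, take $B=a=1$ and $\tau=3\gamma/\kappa$. A *two-slope link* is a smooth odd $\mu$ with $\mu'\in[\alpha,\beta]$, such that $\mu'=\beta$ on $[0,\tau]$ and $\mu'=\alpha$ on $[2\tau,\infty)$. It satisfies

$$\max\{1,\kappa/(1+6\gamma)\}\le\kappa_1\le\kappa,\qquad \gamma/\kappa_1\le\tau/2.\tag{6}$$

For this link, the spurious point also traps the usual initialization.

**Lemma 3** *Let $\mu$ be a two-slope link and let $\|x_i\|\le1$. Suppose $\bar\theta\in\mathcal K$, $\|\bar\theta\|\le\tau/2$ and $Sd_n(\bar\theta)=0$. Then S-PGD from $\theta_0=0$, with any step sizes $\eta_t\in[0,2/(\beta\hat L)]$, satisfies $\|\theta_t\|\le\tau$ for all $t$.*

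We now combine the two bounds. Along a sequence of models, call $m^*$ a *sharp threshold* if the following hold for each fixed $\delta\in(0,1)$.

- If $m\ge(1+\delta)m^*$ and $\mathrm{cond}(X)\to1$, a Gaussian sketch satisfies (5) with probability tending to one. Here $\epsilon=1/p$ and $\gamma$ depends only on $\delta$.
- If $m\le(1-\delta)m^*$ and $n$ is large enough, every oblivious sketch has a noiseless instance with $\mathrm{cond}(X)\to1$ on which a spurious fixed point exists with probability tending to one.

**Example (Sparse GLMs):** Let $R=\|\cdot\|_1$ and let $\theta^*$ be $s$-sparse. Suppose $p/s\to\infty$ and $\log\kappa=o(\log(p/s))$. Over losses satisfying Assumption 2, the sharp threshold is

$$m^*=2\kappa^2s\log(p/s).\tag{7}$$

For the upper bound, (G1) and [Chandrasekaran *et al.*, 2012] give $w^2\le\mathrm{cond}(X)^2(2+o(1))s\log(p/s)$. Apply Theorem 1 with $V=\{0\}$. The right side of (4) is $o(m^*)$.

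For the lower bound, take nonzero entries $\pm s^{-1/2}$ and a two-slope link, and let $\gamma\to0$ slowly. Put $k=\lceil s\kappa_a^2/\gamma^2\rceil$. Form $k$ disjoint blocks of $N=\lfloor(p-s)/k\rfloor$ coordinates outside the support. Every vector with one entry $\pm\sqrt s/k$ in each block, and zeros elsewhere, belongs to $\mathcal Z$. Therefore

$$w(\mathcal Z)\ge\sqrt s\;\mathbb E\max_{j\le N}|g_j|=(1-o(1))\sqrt{2s\log(p/s)},$$

and Theorem 2 applies. By Lemma 3, S-PGD from zero with steps at most $2/(\beta\hat L)$ has relative error $1-o(1)$ forever.

**Example (Low-Rank Matrix GLMs):** Let $R$ be the nuclear norm on $d\times d$ matrices and let $\theta^*$ have rank $s$. If $\kappa\to\infty$ and $\kappa^2s/d\to0$, the sharp threshold is

$$m^*=4\kappa^2sd.\tag{8}$$

For the upper bound, let $\mathcal M$ be the tangent space of the rank-$s$ matrices at $\theta^*$. Its dimension is at most $2sd$. The subgradient inequality gives $R(P_{\mathcal M^\perp}h)\le\sqrt s\|h\|_F$ on $\mathcal C$. A $d\times d$ Gaussian matrix has expected norm at most $2\sqrt d$, so $V=X\mathcal M$ gives $w_V\le2\,\mathrm{cond}(X)\sqrt{sd}$. The right side of (4) is $O(\kappa sd\log\kappa)=o(m^*)$.

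For the lower bound, take equal singular values, and choose the link, $\gamma$ and $k=o(d)$ as above. The set $\mathcal Z$ contains every matrix in $\mathcal M^\perp$ whose nonzero singular values are $k$ copies of $\sqrt s/k$. By the quarter-circle law, the $k$-th singular value of a $(d-s)\times(d-s)$ Gaussian matrix is at least $(2-o(1))\sqrt d$ with probability tending to one. Hence $w(\mathcal Z)\ge(2-o(1))\sqrt{sd}$.

**Example (Structured Logistic Regression):** Let $\mu(t)=1/(1+e^{-t})$, and consider designs with $|x_i^T\theta|\le B$ on $\mathcal K$, where $B\ge1$. Then $\kappa=\cosh^2(B/2)$. Noiseless responses are the success probabilities. In the regime of (7), the sharp threshold for this single link is

$$m^*=2\cosh^4(B/2)\,s\log(p/s).$$

Indeed, $|(\log\mu')'|\le1$ gives $e^{-aB}\kappa\le\kappa_a\le\kappa$. Take $a=\delta/(4B)$ in the sparse example. The spurious point is at distance at least $\delta/(4B)$.

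### 4.2 Design-Dependent Sketches

A sketch could use $X$, as leverage-score sampling does. In the worst case over norms, this does not improve the leading constant needed for high-probability success.

**Theorem 4** *Fix $\kappa\ge1$, $\gamma\in(0,1/12]$ and a two-slope link. For all large $p$, with $X=I_p$, there is a norm for which the parameters $e_1,\dots,e_p$ have the same $\mathcal K$ and the same width $w$, and the following holds. Let the law of $S$ depend on anything except the index $i$ and the responses. Then for some $\theta^*=e_i$, the hypotheses of Lemma 3 hold in the noiseless problem with probability at least*

$$1-\frac{(1+16\gamma)\,m}{\kappa^2w^2}.$$

### 4.3 Dependence on the Accuracy

For least squares, a sketch that works at one scale works at all scales. A nonlinear loss can present a different residual direction at each scale.

**Theorem 5** *Let $\kappa\ge16$ and let $N\ge C$ be an integer. There is a noiseless problem with $p=1$, $\mathcal K=[-1,1]$, $\nu=L=1$, and smooth losses satisfying Assumption 2, with the following property. If $S$ is Gaussian and $m\le\kappa\log N/900$, then with probability at least $0.9$, S-PGD has a fixed point at distance more than $\kappa^{-N}$ from $\theta^*$.*

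Accuracy $\epsilon$ corresponds to $N\asymp\log(1/\epsilon)/\log\kappa$. So the term $\kappa\log\log(1/\epsilon)$ in (4) has the right order as $\epsilon\to0$.

## 5 Comparison with the Earlier Analysis

Assumption 4 of [Gu and Banerjee, 2019] implies $\|SDu\|^2\le4/3$ for every unit $u\in X\mathcal C$ and every diagonal $D$ with entries in $[1/\kappa,1]$. Choose two such matrices whose difference is $(1-1/\kappa)\,\mathrm{diag}(\mathrm{sign}(S_{1i}u_i))$. The first coordinate then gives

$$(1-1/\kappa)\sum_i|S_{1i}u_i|\le3.$$

For a Gaussian sketch, the sum has mean $\sqrt{2/(\pi m)}\,\|u\|_1$ and variance at most $1/m$. Suppose $\kappa\ge2$ and the cone contains one unit vector with $\|u\|_1\ge c\sqrt n$. The assumption then requires $m=\Omega(n)$.

Theorem 1 avoids this by controlling only residuals that occur at feasible points. These form a Lipschitz image of a set of small width.

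## 6 Conclusion

Below the ambient dimension, the worst-case sketch size for global convergence of S-PGD is quadratic in the condition number of the loss. In the stated sparse and low-rank regimes, Gaussian sketches attain the optimal constant among oblivious sketches.

Our lower bounds concern the sketched equations, and they do not exclude other estimators. The claim about initialization at zero covers step sizes up to $2/(\beta\hat L)$ only. We have not determined the optimal size when $p$ is much smaller than $\kappa^2w^2$.

## A Proof of Theorem 1

For $\theta\in\mathcal K$, put

$$h=\theta-\theta^*,\qquad u=\bar Xh,\qquad \Delta(u)=\big(d_n(\theta)-d_n(\theta^*)\big)/\sqrt n.$$

The map $\Delta$ acts coordinatewise, fixes zero, and has slopes in $[\alpha,\beta]$. Also $F(\theta)=F(\theta^*)+\bar X^TS^TS\Delta(u)$.

**Lemma 6** *Let $U\subseteq\bar X(\mathcal K-\theta^*)$ satisfy $0<(1-\zeta)\varrho\le\|u\|\le\varrho$ for all $u\in U$. Let $\hat U=\{u/\|u\|:u\in U\}$ and*

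$$\omega=\zeta+(w(\hat U)+4)/\sqrt m.$$

*If $\kappa\omega\le1-\gamma$, then with probability at least $1-e^{-c\gamma^4m/\kappa}$, every $u\in U$ satisfies*

$$\langle Su,S\Delta(u)\rangle\ge\frac{\|S\Delta(u)\|^2}{8\beta}+\frac{\gamma^2\alpha}{4}\|u\|^2.\tag{9}$$

*Proof.* Rescale so that $\alpha=\varrho=1$. Put $\kappa_\pm=(\kappa\pm1)/2$. The map $e(u)=\Delta(u)-\kappa_+u$ is $\kappa_-$-Lipschitz and fixes zero.

*Step 1: an event of constant probability.* Let $\mathcal G$ be the set of matrices $S_0$ such that, for all $u\in U$,

$$1-\omega\le\|S_0u\|\le2,\qquad \|S_0e(u)\|\le\kappa_-(1+\omega),\qquad \|\Delta(u)\|\le\|S_0\Delta(u)\|+C_1.$$

By (G1) and (G2) with $t=3$, each of the first three inequalities fails with probability at most $e^{-9/2}$. The set $\Delta(U\cup\{0\})$ has width at most $\kappa(w(\hat U)+1)\le\sqrt m$. By (G3) and Markov's inequality, the last inequality fails with probability at most $1/4$ for a suitable $C_1$. Thus $\mathbb P(S\in\mathcal G)\ge1/2$.

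For $S_0\in\mathcal G$, write $x=\|S_0\Delta(u)\|$. Expanding $\|S_0e(u)\|^2$ gives

$$\begin{aligned}(\kappa+1)\langle S_0u,S_0\Delta(u)\rangle&=x^2+\kappa_+^2\|S_0u\|^2-\|S_0e(u)\|^2\\&\ge x^2+(1-\kappa\omega)(\kappa-\omega)\\&\ge x^2+\kappa\gamma^2.\end{aligned}$$

Hence $\langle S_0u,S_0\Delta(u)\rangle\ge x^2/(2\kappa)+\gamma^2/2$.

*Step 2: enlarging the event.* Let $\sigma=c\gamma^2/\sqrt\kappa$ with $c$ small. By (G4), with probability at least $1-e^{-m\sigma^2/2}$ there is $S_0\in\mathcal G$ with $\|S-S_0\|\le\sigma$. Replacing $S_0$ by $S$ changes the inner product by at most

$$4\sigma(x+C_1)\le\frac{x^2}{4\kappa}+16\kappa\sigma^2+4\sigma C_1\le\frac{x^2}{4\kappa}+\frac{\gamma^2}{8}.$$

Moreover, $\|S\Delta(u)\|^2\le(x+\sigma(x+C_1))^2\le2x^2+\gamma^2$. Therefore

$$\langle Su,S\Delta(u)\rangle\ge\frac{x^2}{4\kappa}+\frac{3\gamma^2}{8}\ge\frac{\|S\Delta(u)\|^2}{8\kappa}+\frac{\gamma^2}{4}.\qquad\square$$

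**Covering.** Put $D=\mathrm{diam}\,\mathcal K$, $r_0=\epsilon D\sqrt\nu/3$ and $\zeta=\gamma/(2\kappa)$. Divide the feasible $u$ with $r_0<\|u\|\le\sqrt L D$ into shells of ratio $1-\zeta$. Subdivide each shell by assigning $P_Vu/\|u\|$ to a nearest point of a $\zeta$-net of the unit ball of $V$. The number of cells is at most

$$(3/\zeta)^q\left\lceil\zeta^{-1}\log\big(3\sqrt{L/\nu}/\epsilon\big)\right\rceil.$$

Each cell has $w(\hat U)\le w_V+\zeta\sqrt q$. Condition (4) gives $q\le m$, so (3) gives $\kappa\omega\le1-2\gamma+2\kappa\zeta=1-\gamma$. By Lemma 6, (4) and a union bound, (9) holds for all feasible $u$ with $\|u\|>r_0$, with the required probability.

We impose two further events, each failing with probability at most $e^{-cm}$.

- $\|S\Delta(u)\|\le4\beta r_0$ for all feasible $u$ with $\|u\|\le r_0$. This follows from (G1) and (G2), since $w+1\le w_V+\sqrt q+1\le2\sqrt m$.
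- $\hat L\ge\nu/4$. This follows by applying $S\bar X$ to one fixed unit vector of $\mathcal C$.

**Iteration.** Let $\rho=\eta\gamma^2\alpha\nu/4$, which lies in $(0,1)$. Put $\tilde h=h-\eta\bar X^TS^TS\Delta(u)$. If $\|u\|>r_0$, then (9) and $\eta\hat L\le1/(4\beta)$ give

$$\|\tilde h\|^2\le\|h\|^2-2\eta\langle Su,S\Delta(u)\rangle+\eta^2\hat L\|S\Delta(u)\|^2\le(1-2\rho)\|h\|^2.$$

If $\|u\|\le r_0$, then $\|\tilde h\|\le r_0/\sqrt\nu+r_0/\sqrt{\hat L}\le\epsilon D$.

The next error $h^+$ belongs to $\mathcal C$. Optimality of the projection gives $\|h^+\|^2\le\langle\tilde h-\eta F(\theta^*),h^+\rangle$. Thus

$$\|h^+\|\le\max\{(1-\rho)\|h\|,\epsilon D\}+\eta\xi,$$

and (5) follows by induction.

**Noise.** Let $d=d_n(\theta^*)\ne0$ and $\chi=\|Sd\|^2/\|d\|^2$. Conditioning on $Sd$ shows that $S^TSd$ has the law of

$$\chi d+\sqrt{\chi/m}\,\|d\|\,P_{d^\perp}g,$$

with $g$ standard Gaussian and independent of $\chi$. The bound on $\mathbb E\xi$ follows from $\mathbb E\chi=1$ and (G1). $\square$

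## B Proofs of Theorem 2 and Lemma 3

We place the signal on a few random rows. An arbitrary sketch may weight rows very unevenly, so we also randomize their number.

**Lemma 7** *Let $Q\in\mathbb R^{m\times n}$ have orthonormal rows, and columns $q_i$. Suppose $m\ge2\gamma^{-3}$. Let $k=2^j$, with $j$ uniform on $\{1,\dots,\lceil2\gamma^{-4}\rceil\}$. Draw independent uniform indices $i_1,\dots,i_k$ and signs $\varepsilon_1,\dots,\varepsilon_k$, and put $b=\sum_t\varepsilon_te_{i_t}$. With probability at least $1-3\gamma$,*

$$\sum_t\|q_{i_t}\|^2\le(1+\gamma)\frac{km}{n},\qquad \|Qb\|^2\le(1+2\gamma)\frac{km}{n}.$$

*Proof.* The variables $Z_t=n\|q_{i_t}\|^2/m$ are independent copies of a nonnegative variable $Z$ with mean one. Given $k$, truncation at $\gamma^3k$ and Chebyshev's inequality give

$$\mathbb P\Big(\sum_tZ_t>(1+\gamma)k\Big)\le k\,\mathbb P(Z>\gamma^3k)+\gamma.$$

Since $\sum_{j\ge1}2^j\,\mathbb P(Z>\gamma^32^j)\le2\gamma^{-3}$, the first term averages to at most $\gamma$.

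The off-diagonal part of $\|Qb\|^2$ has mean zero and variance $2k(k-1)m/n^2$. It exceeds $\gamma km/n$ with probability at most $2/(\gamma^2m)\le\gamma$. $\square$

**Proof of Theorem 2.** Condition on $S$. Choose $Q$ with $m_0$ orthonormal rows whose span contains the rows of $S$. It suffices to solve $Qd_n(\bar\theta)=0$. All limits below are as $n\to\infty$, and they are uniform in $Q$. Note that $k$ is bounded in terms of $\gamma$.

*Step 1: the design.* Draw $k$, the indices and the signs as in Lemma 7. The indices are distinct with probability $1-o(1)$. Call their set $I$, and put

$$x_{i_t}=\varepsilon_tB\theta^*,\qquad x_i=B\sqrt{k/n}\;P_{\theta^{*\perp}}g_i\quad(i\notin I),$$

where the $g_i$ are independent standard Gaussian vectors. We have $X^TX/(kB^2)\to I_p$ in probability. Also $\max_i\|g_i\|\le\log n$ with probability $1-o(1)$. Together with Assumption 3, these give property 1 with probability $1-o(1)$.

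*Step 2: the equation.* Let $G$ have rows $g_i^T$ outside $I$ and zero rows on $I$. For $z\in\mathcal Z$, Assumption 3 gives

$$d_n((1-a)\theta^*+az)=aB\beta\left(-b/\kappa_a+\sqrt{k/n}\,Gz+E(z)\right).$$

Here $E$ is continuous, and its entries are uniformly $O(n^{-3/2}\log^3n)$. Hence $\sup_{\mathcal Z}\|E(z)\|=o(n^{-1/2})$. We must solve

$$QGz=f(z):=\sqrt{n/k}\,\big(Qb/\kappa_a-QE(z)\big).\tag{10}$$

On the event of Lemma 7,

$$\sup_{\mathcal Z}\|f(z)\|\le(1+\gamma)\sqrt{m_0}/\kappa_a+o(1).$$

*Step 3: a solution.* Given the indices, the columns of $QG$ are independent Gaussian vectors with covariance

$$\Sigma=I_{m_0}-\sum_{i\in I}q_iq_i^T\succeq(1-o(1))I_{m_0}.$$

So $QG=\Sigma^{1/2}G'$ with $G'$ standard Gaussian. Apply the last inequality of (G2) with $t=\sqrt{m_0}$. With probability at least $1-e^{-m_0/2}$, the support function of $G'\mathcal Z$ in every unit direction is at least

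$$w(\mathcal Z)-2\gamma\sqrt{m_0}/\kappa_a\ge(1+2\gamma)\sqrt{m_0}/\kappa_a.$$

The set $G'\mathcal Z$ is compact and convex, so it contains the ball of that radius. For large $n$, it follows that $f(\mathcal Z)\subseteq QG\mathcal Z$.

The correspondence $z\mapsto\{z'\in\mathcal Z:QGz'=f(z)\}$ thus has nonempty convex values and a closed graph. Kakutani's fixed-point theorem gives a solution of (10).

The total failure probability is at most $3\gamma+e^{-m_0/2}+o(1)$, which is below $4\gamma$ for large $n$. By Fubini's theorem, some fixed design has property 1 and has property 2 over the randomness of $S$. $\square$

**Proof of Lemma 3.** If $\|\theta\|\le\tau$, then $|x_i^T\theta|\le\tau$ for all $i$. Hence

$$F(\theta)=\beta\bar X^TS^TS\bar X(\theta-\bar\theta).$$

The matrix $I-\eta_t\beta\bar X^TS^TS\bar X$ has norm at most one. The projection is nonexpansive and fixes $\bar\theta$. By induction, $\|\theta_t-\bar\theta\|\le\|\bar\theta\|$, and so $\|\theta_t\|\le\tau$. $\square$

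## C Proof of Theorem 4

Let $r=\gamma/\kappa_1\le\gamma$. Take $\mathcal K$ to be the convex hull of the unit $\ell_1$ ball and the Euclidean ball of radius $r$. Then $R(e_i)=1$, and the dual norm is $R^*(v)=\max\{\|v\|_\infty,r\|v\|\}$. By symmetry, $w$ does not depend on $i$.

We first bound $w$. Write $g=g_ie_i+g'$ with $g'\perp e_i$, and put

$$t=\max\big\{\|g'\|_\infty,\ r\|g'\|/\sqrt{1-r^2}\big\}.$$

The vector $v=te_i+g'$ satisfies $R^*(v)=t=\langle v,e_i\rangle$. So $\langle v,h\rangle\le0$ on $\mathcal C$, and $\langle g,h\rangle\le|g_i-t|$ for unit $h\in\mathcal C$. Therefore

$$w\le1+\sqrt{2\log(2p)}+r\sqrt{p/(1-r^2)}.$$

By (6), $\kappa^2w^2\le(1+16\gamma)\gamma^2p$ for large $p$.

Let $\Pi$ project onto the row space of $S$. Some $i$ has $\mathbb E\,\Pi_{ii}\le m/p$. For this $i$, we have $\Pi_{ii}\le\gamma^2$ with probability at least $1-m/(\gamma^2p)$. On that event, $\bar\theta=\Pi e_i/\kappa_1$ has norm at most $r\le\tau/2$, so it lies in $\mathcal K$. Finally,

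$$d_n(\bar\theta)=\beta\bar\theta-\mu(1)e_i=\mu(1)(\Pi e_i-e_i)\in\ker S.\qquad\square$$

## D Proof of Theorem 5

Let $\alpha=1$, $M=\lceil\kappa\rceil$ and $n=M^N$. Index the observations by $i\in\{1,\dots,M\}^N$, and take $x_i=\theta^*=1$. Give the observations distinct responses, so that their losses can be prescribed separately.

For $1\le j\le N$, put $r_j=\kappa^{-j}$. Let $c_{ij}=\kappa/2$ if $i_j=1$, and $c_{ij}=2$ otherwise. Prescribe

$$\phi_i(0)=0,\qquad \phi_i(r_j)=c_{ij}r_j.$$

The secant slopes between consecutive nodes are $c_{iN}$ and $(c_{ij}-c_{i,j+1}/\kappa)/(1-1/\kappa)$. They all lie strictly between $1$ and $\kappa$. Hence $\phi_i$ extends to a smooth function with derivative in $[1,\kappa]$. Set $l'(1-t;y_i)=-\phi_i(t)$.

Let $u=\mathbf 1/\sqrt n$. The coordinates of a uniform index $i$ are independent. Therefore $(c_{ij})_i/\sqrt n=\bar c\,u+\sigma v_j$, where $u,v_1,\dots,v_N$ are orthonormal and

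$$\bar c=2+\frac{\kappa/2-2}{M}\le\frac52,\qquad \sigma=\Big(\frac\kappa2-2\Big)\frac{\sqrt{M-1}}{M}\ge\frac{\sqrt\kappa}{3}.$$

Conditionally on $Su$,

$$F(1-r_j)=-r_j\|Su\|\big(\bar c\,\|Su\|+\sigma g_j/\sqrt m\big),$$

with independent standard Gaussian $g_j$. By Markov's inequality, $\|Su\|\le4$ with probability at least $15/16$. On that event, $F(1-r_j)>0$ whenever $g_j<-30\sqrt{m/\kappa}$.

By hypothesis, $30\sqrt{m/\kappa}\le\sqrt{\log N}$. For $N\ge C$, we have $\min_jg_j<-\sqrt{\log N}$ with probability at least $0.99$. So with probability at least $0.9$, some $F(1-r_j)$ is positive.

Then either $F$ vanishes somewhere in $[-1,1-r_j)$, or $F(-1)>0$ and $-1$ is a fixed point of (2). In both cases there is a fixed point at distance more than $r_j\ge\kappa^{-N}$ from $\theta^*$. $\square$
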